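\documentclass[reqno,11pt]{amsart}

\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{mathtools}
\usepackage[noadjust]{cite}
\usepackage[shortlabels]{enumitem}

\newcommand{\entropy}{\mathbf H}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Turning points of entropies of CIR and Bessel processes]{Entropies of Cox--Ingersoll--Ross and squared Bessel processes: turning points and rates of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kucha, Mishura and Ralchenko proved that, under the Feller condition, the entropies of the Cox--Ingersoll--Ross (CIR) process converge to those of its stationary law. We determine the monotonicity pattern of the Shannon, R\'enyi, Tsallis and Sharma--Mittal entropies on the whole time axis, provided that the entropy exists and that either the Feller index $m$ or the entropy order $\alpha$ is at least one. If, in addition, $m\ge3-2/\alpha$, then the entropy is strictly increasing when the process starts at or below its long-run mean; otherwise it rises to a single maximum and then decreases. If $m<3-2/\alpha$, a third pattern with two turning points appears. For the Shannon entropy, the threshold is exactly the Feller condition. For every $m>0$ we also find second-order long-time expansions, which cover the generalized R\'enyi entropies as well. Finally, we obtain the corresponding results for the squared Bessel process and estimate the difference between the entropies of the two processes.
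\end{abstract}

\maketitle

\section{Introduction}

The relative entropy of a Markov process with respect to its stationary law never increases. The differential entropy obeys no such rule, and its limit says little about the way in which this limit is approached. For Gaussian diffusions the question can be settled by explicit formulas, see, e.g., \cite{Garb}. In particular, the entropy of an Ornstein--Uhlenbeck process issued from a point increases in time and does not depend on that point. If the volatility depends on the state, the starting point matters, and explicit formulas are rarely available.

A basic example is the Cox--Ingersoll--Ross (CIR) process $dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t$, together with the squared Bessel process, which corresponds to $b=0$. We call $m=2a/\sigma^2$ the Feller index, so that the Feller condition reads $m\ge1$. Entropies of the stationary gamma law are computed in \cite{BMR,DGI}, and the relative entropy with respect to this law is studied in \cite{AS}. The dependence of entropies on the parameters of a distribution is the subject of \cite{BMR,FMMR}.

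The work closest to ours is that of Kucha, Mishura and Ralchenko \cite{KMR}. Assuming $m\ge1$, they proved that six entropies of $r_t$ tend to their stationary values as $t\to\infty$ \cite[Theorem~4.1]{KMR}, found the corresponding limits for the squared Bessel process, and established convergence as $b\downarrow0$. Their proofs use dominated convergence and give neither rates nor information about the behavior at finite times.

Our main result, Theorem~\ref{thm:cir-shape}, describes the entire evolution of the Shannon ($\alpha=1$), R\'enyi, Tsallis and Sharma--Mittal entropies of order $\alpha$. It applies to all orders when $m\ge1$, and to all orders $\alpha\ge1$ for which the entropy exists when $m<1$. In this range the answer depends on whether
\[
m\ge3-\frac2\alpha.
\]
If this inequality holds, then the entropy increases for all $t$ if and only if $r_0\le a/b$. For $r_0>a/b$ it overshoots its limit, attains a single maximum, and then decreases. If the inequality fails, then there is an interval of initial values below $a/b$ for which the entropy increases, decreases, and increases again. No other patterns occur. The restriction on $(m,\alpha)$ cannot be dropped: for each $m<1$, some orders $\alpha<1$ give at least three turning points. We do not classify the patterns in the region $m<1$, $\alpha<1$.

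The main step is a property of the noncentral chi-squared law with $2m$ degrees of freedom. In the same range of parameters, the exponential of its R\'enyi entropy is concave in the noncentrality parameter if $m\ge3-2/\alpha$, and has exactly one inflection point otherwise. This resembles the concavity of entropy powers along linear and nonlinear heat flows \cite{Costa,ST}, but the proof is different. We express the derivative of the entropy through the mean of a fixed function in an exponential family, and then find the shape of that function. Two standard techniques are used: counting sign changes under a totally positive kernel \cite{Karlin}, and studying ratios of Bessel functions through their Riccati equation, as in \cite{Segura} and in Yu's description of the noncentral chi-squared density \cite{Yu}.

We also sharpen the limit theorems of \cite{KMR}. For all six entropies and every $m>0$, we obtain second-order expansions as $t\to\infty$ whenever the entropy exists. The convergence for the CIR process has exact order $e^{-bt}$ if $r_0\ne a/b$, and is at least as fast as $e^{-2bt}$ if $r_0=a/b$.

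Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:chi} treats the entropies of the noncentral chi-squared law as functions of the noncentrality parameter. The results for the two processes are stated and proved in Section~\ref{sec:proc}. The Appendix contains the inequalities for Bessel functions and the analysis of the integrals on which Section~\ref{sec:chi} relies.

\section{Preliminaries}\label{sec:prelim}

\subsection{Noncentral chi-squared distribution}

Let $X_{k,\lambda}$ be a noncentral chi-squared random variable with $k>0$ degrees of freedom and noncentrality parameter $\lambda\ge0$. It is convenient to halve the variable and both parameters.

\begin{definition}
Fix $m>0$ and put $\nu=m-1$. For $\mu\ge0$, let $\xi_\mu=\frac12X_{2m,2\mu}$. Its probability density function (PDF) is
\begin{equation}\label{pdf}
f_\mu(x)=e^{-x-\mu}x^\nu g(\mu x),\quad x>0,
\qquad
g(y)=\sum_{n=0}^\infty\frac{y^n}{n!\,\Gamma(m+n)}=y^{-\nu/2}I_\nu(2\sqrt y),
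\end{equation}
where $I_\nu$ is the modified Bessel function of the first kind.
\end{definition}

Thus $f_\mu$ is a Poisson mixture of gamma densities with shapes $m+n$ and unit scale, and $\xi_0$ has the gamma law with shape $m$.

For $\nu>-1$ we have $g(y)=g(0)\prod_{n\ge1}(1+y/\gamma_n)$, where $2\sqrt{\gamma_n}$ are the positive zeros of the Bessel function of the first kind of order $\nu$, and $\sum_n\gamma_n^{-1}<\infty$; see \cite[\S\S\,15.25, 15.41]{Watson}. Put
\begin{equation}\label{R}
R(y)=\frac{yg'(y)}{g(y)}=\sum_{n=1}^\infty\frac{y}{y+\gamma_n},\qquad y\ge0.
\end{equation}
Then $R$ increases to infinity, while $R'$ is positive, convex, and decreases to zero. The equation $yg''+mg'=g$ gives the Riccati equation
\begin{equation}\label{riccati}
yR'+R(R+\nu)=y,
\end{equation}
from which
\begin{equation}\label{taylor}
R(y)=\frac ym-c_2y^2+c_3y^3+O(y^4),\quad y\to0,
\qquad
c_2=\frac1{m^2(m+1)},\quad c_3=\frac{2c_2}{m(m+2)}.
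\end{equation}

\subsection{Entropy functionals}

\begin{definition}
Let $X$ have PDF $f$, and let $\alpha,\beta>0$. Whenever the integrals converge, put
\[
\entropy(X;\alpha,\beta)=\frac1{\beta-\alpha}\log\frac{\int f^\alpha\,dx}{\int f^\beta\,dx}\quad(\alpha\ne\beta),
\qquad
\entropy(X;\alpha,\alpha)=-\frac{\int f^\alpha\log f\,dx}{\int f^\alpha\,dx}.
\]
These are the two \emph{generalized R\'enyi entropies}. We write $\entropy(X;\alpha)=\entropy(X;\alpha,1)$. This is the \emph{R\'enyi entropy} if $\alpha\ne1$ and the \emph{Shannon entropy} if $\alpha=1$. For $\alpha,\beta\ne1$, the \emph{Sharma--Mittal} and \emph{Tsallis entropies} of order $\alpha$ are
\begin{equation}\label{sm}
\entropy_{SM}(X;\alpha,\beta)=\frac{e^{(1-\beta)\entropy(X;\alpha)}-1}{1-\beta},
\qquad
\entropy_T(X;\alpha)=\entropy_{SM}(X;\alpha,\alpha).
\end{equation}
\end{definition}

These are the six entropies of \cite{KMR}. Both entropies in \eqref{sm} are smooth functions of $\entropy(X;\alpha)$ with positive derivative. A change of variables shows that
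\begin{equation}\label{scaling}
\entropy(cX;\alpha,\beta)=\entropy(X;\alpha,\beta)+\log c,\qquad c>0.
\end{equation}

\begin{definition}
An order $\alpha>0$ is \emph{admissible} if $\alpha\nu>-1$, that is, $m>1-1/\alpha$.
\end{definition}

By Lemma~\ref{l:smooth}, this is exactly the condition for $\int f_\mu^\alpha\,dx$ to be finite; for $m>1/2$ this was shown in \cite[Lemma~A.5]{KMR}. Every order is admissible if $m\ge1$, and orders $\alpha\le1$ are always admissible.

\section{Entropies of the noncentral chi-squared distribution as functions of the noncentrality parameter}\label{sec:chi}

We first describe the behavior near $\mu=0$. Set
\begin{equation}\label{K}
K(\alpha,\beta)=\frac1{2(m+1)}\left(m-3+\frac2{\alpha\beta}\right).
\end{equation}

\begin{theorem}\label{thm:local}
Let $m>0$, and let $\alpha,\beta$ be admissible. Then $\mu\mapsto\entropy(\xi_\mu;\alpha,\beta)$ is infinitely differentiable on $[0,\infty)$, and
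\[
\entropy(\xi_\mu;\alpha,\beta)=\entropy(\xi_0;\alpha,\beta)+\log\left(1+\frac\mu m\right)-K(\alpha,\beta)\frac{\mu^2}{m^2}+O(\mu^3),\qquad\mu\downarrow0.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{l:smooth}, the function $L(\alpha,\mu)=\log\int_0^\infty f_\mu^\alpha\,dx$ is smooth. Hence so is
\begin{equation}\label{HviaL}
\entropy(\xi_\mu;\alpha,\beta)=-\int_0^1(\partial_\alpha L)\bigl(\alpha+s(\beta-\alpha),\mu\bigr)\,ds.
\end{equation}
At $\mu=0$, formulas \eqref{pdf} and \eqref{taylor} give $\partial_\mu\log f_\mu=x/m-1$ and $\partial_\mu^2\log f_\mu=-c_2x^2$. The PDF proportional to $f_0^\alpha$ is a gamma density with mean $\nu+u$ and variance $u(\nu+u)$, where $u=1/\alpha$. Therefore
\begin{align*}
\partial_\mu L(\alpha,0)&=\alpha\left(\frac{\nu+u}m-1\right)=\frac{1-\alpha}m,\\
\partial_\mu^2L(\alpha,0)&=\frac{\alpha(\nu+u)}{m^2}-\alpha c_2(\nu+u)(\nu+2u)=-2c_2(1-\alpha)\left(\nu+\frac1\alpha\right).
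\end{align*}
By \eqref{HviaL}, the first two derivatives of the entropy at $\mu=0$ are $1/m$ and $-2c_2\bigl(\nu+\frac1{\alpha\beta}\bigr)$. Taylor's formula completes the proof.
\end{proof}

We now turn to the whole half-line. For an admissible $\alpha$, write
\begin{equation}\label{zeta}
h(\mu)=\entropy(\xi_\mu;\alpha),\qquad\zeta(\mu)=\frac1{h'(\mu)}-\mu.
\end{equation}
Since $(e^h)''=-e^h(h')^2\zeta'$, the function $e^h$ is concave exactly where $\zeta$ increases.

\begin{theorem}\label{thm:global}
Let $m>0$, and let $\alpha$ be admissible.
\begin{enumerate}
\item We have $h'>0$ on $[0,\infty)$, $\zeta(0)=m$, $\zeta'(0)=2K(\alpha,1)$, and $\zeta(\mu)\to\infty$ as $\mu\to\infty$. If $m\ge1$, then $\zeta>0$.
\item If $m\vee\alpha\ge1$ and $m\ge3-2/\alpha$, then $\zeta'>0$ on $(0,\infty)$. Thus $e^h$ is strictly concave.
\item If $m\vee\alpha\ge1$ and $m<3-2/\alpha$, then there is $\mu_*>0$ such that $\zeta'<0$ on $(0,\mu_*)$ and $\zeta'>0$ on $(\mu_*,\infty)$. Thus $e^h$ is strictly convex on $[0,\mu_*]$ and strictly concave on $[\mu_*,\infty)$.
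\end{enumerate}
\end{theorem}

\begin{proof}
(1) The values $h'(0)=1/m$, $\zeta(0)$ and $\zeta'(0)$ are read off from Theorem~\ref{thm:local}. For $y>0$ define
\begin{equation}\label{Z}
G(y)=\bigl(y^\nu g(y)\bigr)^\alpha,\qquad
J(y)=\frac\alpha{G(y)}\int_0^yR'(s)G(s)\,ds,\qquad
Z(y)=\frac{1-J(y)}{R'(y)}.
\end{equation}
These functions do not depend on $\mu$. For $\mu>0$, Lemma~\ref{l:derivative} and the substitution $y=\mu x$ give
\[
h'(\mu)=\frac{\int_0^\infty R'Ge^{-\alpha y/\mu}\,dy}{\int_0^\infty Ge^{-\alpha y/\mu}\,dy}>0.
\]
By Tonelli's theorem, $\int_0^\infty JGe^{-\alpha y/\mu}\,dy=\mu\int_0^\infty R'Ge^{-\alpha y/\mu}\,dy$. Consequently,
\begin{equation}\label{mean}
\zeta(\mu)=\int_0^\infty Z\,d\pi_\mu,
\qquad
\pi_\mu(dy)=\frac{R'(y)G(y)e^{-\alpha y/\mu}\,dy}{\int_0^\infty R'(s)G(s)e^{-\alpha s/\mu}\,ds}.
\end{equation}
By Lemma~\ref{l:Zbasic}, $Z$ is continuous on $[0,\infty)$, tends to infinity, and is positive if $m\ge1$. The last property gives $\zeta>0$ for $m\ge1$. Since $R$ and $G$ tend to infinity, $\int_0^\infty R'G\,dy=\infty$. Hence the $\pi_\mu$-measure of any bounded interval tends to zero as $\mu\to\infty$, and $\zeta(\mu)\to\infty$.

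(2) The function $ZR'=1-J$ is bounded by Lemma~\ref{l:Zbasic}, and $\log G(y)=o(y)$ at infinity. We may therefore differentiate \eqref{mean} under the integral sign, obtaining
\begin{equation}\label{cov}
\zeta'(\mu)=\frac\alpha{\mu^2}\int_0^\infty\bigl(Z(y)-\zeta(\mu)\bigr)\,y\,\pi_\mu(dy).
\end{equation}
The integral is the covariance of $Z(y)$ and $y$. It is positive, because $Z$ is strictly increasing by Lemma~\ref{l:Zshape}\,$(i)$.

(3) By Lemma~\ref{l:Zshape}\,$(ii)$, $Z$ first strictly decreases and then strictly increases. Suppose that $\zeta'(\mu)=0$ for some $\mu>0$, and put $c=\zeta(\mu)$. By \eqref{mean} and \eqref{cov}, the product of $Z-c$ with any polynomial of degree at most one has zero $\pi_\mu$-integral. Hence $Z-c$ changes sign at least twice. It must then have the sign of $(y-y_1)(y-y_2)$ for some $0<y_1<y_2$. Differentiating \eqref{cov} at this $\mu$, we find
\[
\zeta''(\mu)=\frac{\alpha^2}{\mu^4}\int_0^\infty(Z-c)\,y^2\,d\pi_\mu
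=\frac{\alpha^2}{\mu^4}\int_0^\infty(Z-c)(y-y_1)(y-y_2)\,d\pi_\mu>0.
\]
Thus every critical point of $\zeta$ is a strict local minimum, so there is at most one. There is exactly one, since $\zeta'(0)<0$ and $\zeta(\mu)\to\infty$.
\end{proof}

The assumption $m\vee\alpha\ge1$ cannot be omitted for any $m<1$.

\begin{proposition}\label{p:corner}
Let $0<m<1$ and $\alpha_0=2/(3-m)<1$. If $\alpha<\alpha_0$ is close enough to $\alpha_0$, then there are $0<\mu_1<\mu_2$ with $\zeta(\mu_1)>m>\zeta(\mu_2)$, although $m>3-2/\alpha$.
\end{proposition}

\begin{proof}
First let $\alpha=\alpha_0$. By Lemma~\ref{l:Zbasic}, $Z'(0)=0$, $Z''(0)<0$, and $(Z(y)-m)R'(y)/y^2$ is bounded on $(0,\infty)$. Substitute $y=\mu x$ in \eqref{mean}. Dominated convergence, with the majorant from the proof of Lemma~\ref{l:smooth}, gives
\[
\lim_{\mu\downarrow0}\frac{\zeta(\mu)-m}{\mu^2}=\frac{Z''(0)}2\cdot\frac{\int_0^\infty x^2f_0^\alpha\,dx}{\int_0^\infty f_0^\alpha\,dx}<0.
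\]
Fix $\mu_2>0$ with $\zeta(\mu_2)<m$. By continuity, this inequality persists for $\alpha$ slightly smaller than $\alpha_0$. For such $\alpha$ we have $\zeta'(0)=2K(\alpha,1)>0$, which provides $\mu_1$.
\end{proof}

\section{Time evolution of entropies of Cox--Ingersoll--Ross and squared Bessel processes}\label{sec:proc}

Let $a,\sigma,r_0>0$ and $b\ge0$, and let $r$ be the unique nonnegative strong solution of
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma\sqrt{r_t}\,dW_t,\qquad t\ge0,
\end{equation}
where $W$ is a Wiener process. For $b>0$ this is the CIR process \cite{CIR}. For $b=0$ it is the squared Bessel process, which we denote by $Y$. From now on,
\[
m=\frac{2a}{\sigma^2},\qquad z=\frac{2br_0}{\sigma^2},\qquad
\mu(t)=\frac{2r_0}{\sigma^2}\cdot\frac b{e^{bt}-1},
\]
where the last fraction is understood as $1/t$ if $b=0$. The Feller condition is not assumed unless stated. For every $m>0$, the known transition densities (see \cite[Chapter~XI, Corollary~1.4]{RY} and \cite{CIR,GJY}) can be written as
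\begin{equation}\label{law}
r_t\eqd\frac{\sigma^2(1-e^{-bt})}{2b}\,\xi_{\mu(t)}=\frac{r_0}{z+\mu(t)}\,\xi_{\mu(t)},\qquad t>0,
\end{equation}
with scale factor $\sigma^2t/2$ if $b=0$. As in \cite{KMR}, we combine this representation with \eqref{scaling}. It gives $\entropy(r_t;\alpha)=h(\mu(t))-\log(z+\mu(t))+\log r_0$, whence
\begin{equation}\label{sign}
\frac d{dt}\entropy(r_t;\alpha)=\frac{\abs{\mu'(t)}\,h'(\mu(t))}{z+\mu(t)}\,\bigl(\zeta(\mu(t))-z\bigr).
\end{equation}
The fraction is positive, and $\mu(t)$ decreases from $\infty$ to $0$. In the situation of Theorem~\ref{thm:global}\,(3), we write
\[
\zeta_*=\min_{\mu\ge0}\zeta(\mu)=\zeta(\mu_*)<m.
\]
This number depends only on $m$ and $\alpha$, and it is positive if $m\ge1$.

\subsection{Entropies of the CIR process as functions of time}

Let $b>0$, and let $r_\infty\eqd\frac{\sigma^2}{2b}\xi_0$ have the stationary gamma law, whose mean is $a/b$. Explicit formulas for its entropies can be found in \cite{BMR,KMR}.

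\begin{theorem}[Monotonicity patterns for the CIR model]\label{thm:cir-shape}
Let $a,b,\sigma,r_0>0$, let $\alpha$ be admissible, and assume that $m\vee\alpha\ge1$. Let $H(t)$, $t>0$, be the Shannon entropy of $r_t$ if $\alpha=1$, and its R\'enyi, Tsallis or Sharma--Mittal entropy of order $\alpha$ otherwise. All monotonicity below is strict.
\begin{enumerate}
\item Let $m\ge3-2/\alpha$.
\begin{enumerate}[(a)]
\item If $r_0\le a/b$, then $H$ increases on $(0,\infty)$.
\item If $r_0>a/b$, then $H$ increases on $(0,t_1]$ and decreases on $[t_1,\infty)$ for some $t_1>0$.
\end{enumerate}
\item Let $m<3-2/\alpha$, and put $r_*=\sigma^2\zeta_*/(2b)<a/b$.
\begin{enumerate}[(a)]
\item If $r_0\le r_*$, then $H$ increases on $(0,\infty)$.
\item If $r_*<r_0<a/b$, then $H$ increases on $(0,t_1]$, decreases on $[t_1,t_2]$, and increases on $[t_2,\infty)$ for some $0<t_1<t_2$.
\item If $r_0\ge a/b$, then $H$ increases on $(0,t_1]$ and decreases on $[t_1,\infty)$ for some $t_1>0$.
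\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{sm}, it suffices to consider $H(t)=\entropy(r_t;\alpha)$. According to \eqref{sign}, the successive signs of $H'$ are those of $\zeta-z$, read in reverse order. Note that $z-m$ has the sign of $r_0-a/b$. We apply Theorem~\ref{thm:global}.

(1) Here $\zeta$ increases strictly from $m$ to $\infty$. On $(0,\infty)$, the function $\zeta-z$ is positive if $z\le m$, and has the signs $-,+$ if $z>m$.

(2) Here $\zeta$ decreases strictly from $m$ to $\zeta_*$ and then increases strictly to $\infty$. If $z\le\zeta_*$, then $\zeta-z$ is positive except at one point at most. If $\zeta_*<z<m$, it has the signs $+,-,+$. If $z\ge m$, it has the signs $-,+$.
\end{proof}

\begin{remark}
For $\alpha=1$ the theorem covers all values of the parameters. It shows that the Feller condition holds if and only if the Shannon entropy of the process started at $a/b$ is monotone in time. If $m\ge3$, then statement (1) applies to all orders at once.
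\end{remark}

\begin{remark}
For $m$ and $\alpha$ as in Proposition~\ref{p:corner}, choose $r_0$ so that $m<z<\zeta(\mu_1)$. Then $\zeta-z$ changes sign at least three times. By \eqref{sign}, so does $H'$, and none of the patterns of Theorem~\ref{thm:cir-shape} applies.
\end{remark}

The next result needs only the existence of the entropy, and it includes both generalized R\'enyi entropies.

\begin{theorem}[Rate of convergence for the CIR model]\label{thm:cir-rate}
Let $a,b,\sigma,r_0>0$ and $\kappa=br_0/a$, and let $\alpha,\beta$ be admissible. Then, as $t\to\infty$,
\[
\entropy(r_t;\alpha,\beta)-\entropy(r_\infty;\alpha,\beta)
=\log\left(1+(\kappa-1)e^{-bt}\right)-K(\alpha,\beta)\kappa^2e^{-2bt}+O\left(e^{-3bt}\right).
\]
\end{theorem}

\begin{proof}
Put $q=e^{-bt}$, so that $\mu(t)/m=\kappa q/(1-q)$. By \eqref{law} and \eqref{scaling}, the left-hand side equals
\begin{equation}\label{difference}
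\log(1-q)+\entropy(\xi_{\mu(t)};\alpha,\beta)-\entropy(\xi_0;\alpha,\beta).
\end{equation}
It remains to apply Theorem~\ref{thm:local} and the identity $(1-q)(1+\mu(t)/m)=1+(\kappa-1)q$.
\end{proof}

\begin{remark}
If $r_0\ne a/b$, the leading term is $(\kappa-1)e^{-bt}$, whatever $\sigma$, $\alpha$ and $\beta$ are. If $r_0=a/b$, it is $-K(\alpha,\beta)e^{-2bt}$, provided that $K(\alpha,\beta)\ne0$. Expansions of the Tsallis and Sharma--Mittal entropies follow by substituting the expansion of $\entropy(r_t;\alpha)$ into \eqref{sm}; here only $\alpha$ has to be admissible. In particular, all six limits in \cite[Theorem~4.1]{KMR} hold without the Feller condition whenever the entropies exist.
\end{remark}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:cir-shape}\,(1), for all $t>0$,
\[
\log\left(1-e^{-bt}\right)<\entropy(r_t;\alpha)-\entropy(r_\infty;\alpha)<\log\left(1+(\kappa-1)e^{-bt}\right).
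\]
If $\alpha$ is admissible and $m<3-2/\alpha$, the upper bound fails for all large $t$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:global} gives $\zeta>m$ on $(0,\infty)$, that is, $0<h'(\mu)<1/(m+\mu)$. Integrate and use \eqref{difference}. The last statement follows from Theorem~\ref{thm:cir-rate}, because $K(\alpha,1)<0$ in that case.
\end{proof}

\subsection{Entropies of the squared Bessel process as functions of time}

The R\'enyi entropies of $Y_t$ grow logarithmically. When the Feller condition fails, this growth may be interrupted by a period of decrease.

\begin{theorem}\label{thm:bessel}
Let $Y$ solve \eqref{sde} with $b=0$ and $a,\sigma,Y_0>0$, and let $\alpha,\beta$ be admissible.
\begin{enumerate}
\item As $t\to\infty$,
\[
\entropy(Y_t;\alpha,\beta)=\log\frac{Y_0+at}m+\entropy(\xi_0;\alpha,\beta)-K(\alpha,\beta)\frac{Y_0^2}{a^2t^2}+O\left(t^{-3}\right).
\]
\item If $m\ge1$, then $\entropy(Y_t;\alpha)$ is strictly increasing in $t>0$.
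\item Let $m<1\le\alpha$. If $\zeta_*\ge0$, then $\entropy(Y_t;\alpha)$ is strictly increasing. If $\zeta_*<0$, it follows the pattern of Theorem~\ref{thm:cir-shape}\,(2b). For each $\alpha\ge1$, the second case occurs for all $m>1-1/\alpha$ sufficiently close to $1-1/\alpha$.
\end{enumerate}
Statements (2) and (3) also hold for the Tsallis and Sharma--Mittal entropies of order $\alpha\ne1$.
\end{theorem}

\begin{proof}
Statement (1) follows from \eqref{law} and Theorem~\ref{thm:local}, since $\mu(t)/m=Y_0/(at)$ and $\sigma^2t/2=at/m$. The monotonicity patterns follow from \eqref{sign} with $z=0$, Theorem~\ref{thm:global}, and \eqref{sm}.

It remains to show that $\zeta_*<0$ when $m$ is close to $m_0=1-1/\alpha$. We prove that $h'(1)>1$, that is, $\zeta(1)<0$. Since $R'$ is decreasing and convex, Lemma~\ref{l:derivative} and \eqref{taylor} give, for $\varepsilon>0$,
\[
h'(1)\ge R'(\varepsilon)\,p_\varepsilon\ge\left(\frac1m-\frac{2\varepsilon}{m^2}\right)p_\varepsilon,
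\qquad
p_\varepsilon=\frac{\int_0^\varepsilon f_1^\alpha\,dx}{\int_0^\infty f_1^\alpha\,dx}.
\]
Moreover, $f_1(x)\ge e^{-1-\varepsilon}x^\nu/\Gamma(m)$ on $(0,\varepsilon)$.

If $\alpha=1$, take $\varepsilon=m/4$. Then $p_\varepsilon\ge e^{-1-m/4}(m/4)^m/\Gamma(m+1)\to e^{-1}$ as $m\downarrow0$, so $h'(1)\to\infty$.

If $\alpha>1$, fix $\varepsilon\in(0,1)$ with $1/m_0-2\varepsilon/m_0^2>1$. A gamma density with unit scale is either decreasing or bounded by one. Hence $f_1\le1/\varepsilon$ on $[\varepsilon,\infty)$, and $\int_\varepsilon^\infty f_1^\alpha\,dx\le\varepsilon^{1-\alpha}$. On the other hand, $\int_0^\varepsilon f_1^\alpha\,dx\to\infty$ as $m\downarrow m_0$, because $\alpha\nu\downarrow-1$. Thus $p_\varepsilon\to1$, and $h'(1)>1$ for $m$ close to $m_0$.
\end{proof}

\subsection{Comparison of the entropies of the two processes}

We conclude with a quantitative form of \cite[Theorem~4.4]{KMR}.

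\begin{theorem}
Let $r$ and $Y$ have the same parameters $a,\sigma>0$ and the same initial value. Fix $t>0$ and admissible $\alpha,\beta$. Then $\entropy(r_t;\alpha,\beta)=\entropy(Y_t;\alpha,\beta)+O(b)$ as $b\downarrow0$. Moreover, $\entropy(r_t;\alpha)$ is strictly decreasing in $b$, and for all $b>0$,
\[
\entropy(Y_t;\alpha)-\entropy(r_t;\alpha)>\log\frac{bt}{1-e^{-bt}}.
\]
If $m\ge1$, this difference is also smaller than $bt$.
\end{theorem}

\begin{proof}
Write $\mu_b$ for $\mu(t)$. Both $\mu_b$ and the scale factor in \eqref{law} are smooth, positive, strictly decreasing functions of $b\ge0$. The first two statements thus follow from Theorem~\ref{thm:local} and the inequality $h'>0$. Next,
\[
\entropy(Y_t;\alpha)-\entropy(r_t;\alpha)=\log\frac{bt}{1-e^{-bt}}+\int_{\mu_b}^{\mu_0}h'(\mu)\,d\mu.
\]
The integral is positive. If $m\ge1$, then $\zeta>0$, so $h'(\mu)<1/\mu$ and the integral is smaller than $\log(\mu_0/\mu_b)=\log\frac{e^{bt}-1}{bt}$.
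\end{proof}

\appendix
\section{Auxiliary results}

The proofs in this appendix use only Section~\ref{sec:prelim} and the definitions \eqref{zeta} and \eqref{Z}.

\subsection{Inequalities for the logarithmic derivative of the modified Bessel function}

Let $\delta=y\frac d{dy}$ and $w_n=y/(y+\gamma_n)$, so that $\delta w_n=w_n(1-w_n)$. For $y>0$ define
\begin{gather*}
T=\delta R=\sum_nw_n(1-w_n),\qquad S=R-T=\sum_nw_n^2,\qquad C=\delta S=2\sum_nw_n^2(1-w_n),\\
U=S+\nu,\qquad A=R+\nu=T+U.
\end{gather*}
Then $T>0$, $0<C<2S$, $\delta T=T-C$ and $y^2R''=-C$. By \eqref{taylor},
\begin{equation}\label{SC}
S=c_2y^2-2c_3y^3+O(y^4),\qquad C=2c_2y^2-6c_3y^3+O(y^4),\qquad y\to0.
\end{equation}
Applying $\delta$ to \eqref{riccati} and subtracting \eqref{riccati}, we get the first of the identities
\begin{equation}\label{C}
C=T^2-SU,\qquad\delta C=2T^2-(2R+\nu)C.
\end{equation}
The second follows by differentiating the first.

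The function $U$ increases strictly from $\nu$ to $\infty$. Let $y_0$ be its zero if $\nu<0$, and let $y_0=0$ otherwise. At points where $U\ne0$, put
\[
\tau=\frac{SU}C=\frac{T^2}C-1,\qquad\rho=\frac{y^2}S\left(\frac{U'}U\right)'.
\]
We have $U'=C/y$, $\delta C/C=2+2\tau-2R-\nu$, and $C/U=S/\tau=T^2/U-S$. Therefore
\begin{equation}\label{rho}
\tau\rho=\frac{\delta C}C-1-\frac CU=1+2\tau-2R-\nu-\frac S\tau=1+2\tau-\frac{A^2}U.
\end{equation}
Logarithmic differentiation of $\tau$ gives $\delta\tau=U+S-\tau\,\delta C/C$, that is,
\begin{equation}\label{dtau}
\delta\tau=U+S-\tau(2+2\tau-2R-\nu)=U-\tau-\tau^2\rho.
\end{equation}
Applying $\delta$ to \eqref{rho}, we obtain $\tau\,\delta\rho=(2-\rho)\delta\tau-2T-C/\tau+S\,\delta\tau/\tau^2$. By \eqref{dtau}, the last term equals $C/\tau-S/\tau-S\rho$. Hence
\begin{equation}\label{drho}
\tau\,\delta\rho=(2-\rho)\,\delta\tau-2T-\frac S\tau-S\rho.
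\end{equation}

\begin{lemma}\label{l:rho}
Let $\nu>-1$.
\begin{enumerate}[$(i)$]
\item If $y_1>y_0$ and $\rho(y_1)\ge1$, then $\rho$ is strictly decreasing on $(y_0,y_1]$.
\item If $\nu>0$, then $\rho(0+)=2/\nu$. If $\nu\le0$, then $\rho<1$ wherever $U\ne0$.
\item If $\nu\ge0$, then $(\tau-U)\rho>-1$ at every point where $\tau>U$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ We work on $(y_0,\infty)$, where $\tau>U/2>0$ because $C<2S$.

First we show that $\delta\tau\ge0$. We have $\tau(y_0+)=U(y_0+)/2$: this follows from \eqref{SC} if $\nu\ge0$, and both sides vanish if $\nu<0$. Hence $\tau>\tau(y_0+)$. If $\delta\tau$ were negative somewhere, $\tau$ would have a local maximum in $(y_0,\infty)$. But at any zero of $\delta\tau$, the first equality in \eqref{dtau} gives $\delta^2\tau=2C+2\tau T>0$, which rules this out.

Next we show that $\rho\ge1$ implies $\delta\rho<0$. If $\rho\ge2$, this is immediate from \eqref{drho}. Let $1\le\rho<2$. By \eqref{dtau},
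\[
0\le\delta\tau=U-\tau-\tau^2\rho<\tau-\tau^2,
\]
so $\tau<1$. Using $U<2\tau$ twice, and then $\tau<1\le\rho$, we find
\[
\delta\tau=(U-2\tau)+S+\tau(2R+\nu-2\tau)<S+\tau(2T+S)<S\rho+2T+\frac S\tau.
\]
Since $(2-\rho)\delta\tau\le\delta\tau$, formula \eqref{drho} again gives $\delta\rho<0$.

Finally, let $(y_2,y_1]$ be the largest subinterval of $(y_0,y_1]$ of this form on which $\rho'<0$. If $y_2>y_0$, then $\rho(y_2)>1$ and $\rho'(y_2)=0$, which has just been excluded. Thus $y_2=y_0$.

$(ii)$ We use the last expression in \eqref{rho}. If $\nu>0$, then $\tau\to\nu/2$ and $A^2/U\to\nu$ as $y\downarrow0$, so $\rho(0+)=2/\nu$.

Let $\nu\le0$. As $y\downarrow y_0$, $\tau$ tends to zero through positive values. At the same time, $A^2/U\to\infty$ if $\nu<0$, since $A(y_0)=T(y_0)>0$, and $A^2/U=R^2/S\to2$ if $\nu=0$. In both cases $\rho(y_0+)=-\infty$, and $(i)$ implies that $\rho<1$ on $(y_0,\infty)$. At points where $U<0$ we have $-1<\tau<0$ and $\tau\rho\ge1+2\tau>\tau$, so that $\rho<1$ there as well.

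$(iii)$ Put $p=C/S=U/\tau\in(0,1)$. Then $(\tau-U)\rho=(1-p)\tau\rho$. Note that $S\le U$.

Suppose that $p\le1/2$. By \eqref{C}, $T^2=S(U+p)\le U(U+p)$, whence $T\le U+p/2$ and
\[
\frac{A^2}U=U+2T+\frac{T^2}U\le4U+2p\le2\tau+1.
\]
Thus $\tau\rho\ge0$ by \eqref{rho}.

Suppose that $p>1/2$. Termwise differentiation and the Cauchy--Schwarz inequality give
\[
\delta C=-C+6\sum_nw_n^2(1-w_n)^2\ge-C+\frac{6(C/2)^2}S=\left(\frac{3p}2-1\right)C.
\]
Since $C/U\le p$, the first equality in \eqref{rho} yields $\tau\rho\ge p/2-2>-2$. As $0<1-p<1/2$, the claim follows.
\end{proof}

\subsection{Integrals of powers of the noncentral chi-squared PDF}

\begin{lemma}\label{l:smooth}
Let $m>0$ and $\mu\ge0$. The integral $P(\alpha,\mu)=\int_0^\infty f_\mu^\alpha\,dx$ is finite if and only if $\alpha$ is admissible. For admissible $\alpha$ and $\mu\ge0$, it is infinitely differentiable in $(\alpha,\mu)$, and the derivatives may be taken under the integral sign.
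\end{lemma}

\begin{proof}
Since $f_\mu(x)\sim e^{-\mu}x^\nu/\Gamma(m)$ as $x\downarrow0$, admissibility is necessary. Let $\ell=\log g$. The formula $\ell'(y)=\sum_n(y+\gamma_n)^{-1}$ shows that $\ell(y)=o(y)$ at infinity, and that all derivatives of $\ell$ of positive order are bounded on $[0,\infty)$. Let $\mu$ range over a bounded set and $\alpha$ over an interval $[\alpha_1,\alpha_2]$ of admissible orders. Then $\abs{\ell(\mu x)}\le x/2+\mathrm{const}$. Therefore $f_\mu^\alpha$ and each of its partial derivatives in $(\alpha,\mu)$ are bounded in absolute value by
\[
\mathrm{const}\cdot(1+x+\abs{\log x})^N\left(x^{\alpha_1\nu}+x^{\alpha_2\nu}\right)e^{-\alpha_1x/2}
\]
for a suitable $N$. This function is integrable.
\end{proof}

The next formula comes from the usual computation of the derivative of an entropy along a continuity equation.

\begin{lemma}\label{l:derivative}
For $m>0$, admissible $\alpha$, and $\mu>0$,
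\begin{equation}\label{hprime}
h'(\mu)=\frac1{P(\alpha,\mu)}\int_0^\infty R'(\mu x)f_\mu^\alpha(x)\,dx.
\end{equation}
\end{lemma}

\begin{proof}
Put $v(x)=R(\mu x)/\mu$. By \eqref{pdf} and \eqref{riccati}, with $y=\mu x$,
\[
\frac{\partial_x(vf_\mu)}{f_\mu}=R'(y)-v+\frac{R(y)(R(y)+\nu)}y=1-v=-\partial_\mu\log f_\mu.
\]
It follows that $\partial_\mu f_\mu^\alpha=(1-\alpha)v'f_\mu^\alpha-\partial_x(vf_\mu^\alpha)$. The function $vf_\mu^\alpha$ is $O(x^{1+\alpha\nu})$ at zero and decays exponentially at infinity. Hence $\partial_\mu\log P$ equals $1-\alpha$ times the right-hand side of \eqref{hprime}. This proves the lemma for $\alpha\ne1$. The case $\alpha=1$ follows by letting $\alpha\to1$, which is justified by Lemma~\ref{l:smooth}.
\end{proof}

\subsection{Monotonicity of the function $Z$}

Let $\alpha$ be admissible, and put
\[
u=\frac1\alpha,\qquad\omega=1-u<1.
\]
Then $u+\nu>0$, and the inequality $m\ge3-2/\alpha$ is equivalent to $\nu\ge2\omega$. By \eqref{Z}, $\delta G=\alpha AG$ and $\delta(GJ)=\alpha TG$, so that
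\begin{equation}\label{GZR}
\delta(GZR')=\delta(G-GJ)=\alpha UG.
\end{equation}
Expanding the left-hand side and using $AT=RU+C$, which follows from \eqref{C}, we arrive at the linear equation
\begin{equation}\label{ode}
uTZ'=U-ZV,\qquad V=\frac{AT-uC}y=\frac{RU+\omega C}y.
\end{equation}

\begin{lemma}\label{l:Zbasic}
Let $m>0$, and let $\alpha$ be admissible.
\begin{enumerate}[$(i)$]
\item The function $Z$ extends smoothly to $[0,\infty)$, with $Z(0)=m$ and $Z'(0)=\frac{\nu-2\omega}{(m+1)(u+\nu)}$. If $\nu=2\omega$, then $Z''(0)=\frac{4\nu}{m(m+1)(m+2)}$.
\item The function $J$ is bounded, and $Z(y)\to\infty$ as $y\to\infty$.
\item If $m\ge1$, then $Z>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The representation
\[
J(y)=\alpha y\,g(y)^{-\alpha}\int_0^1s^{\alpha\nu}R'(sy)g(sy)^\alpha\,ds
\]
shows that $J$ is smooth on $[0,\infty)$, with $J(0)=0$ and $J'(0)=\frac1{m(u+\nu)}$. Also, $1/R'(y)=m+\frac{2y}{m+1}+O(y^2)$. This gives $Z(0)$ and $Z'(0)$. If $\nu=2\omega$, then $u+\nu/2=1$ and, by \eqref{taylor} and \eqref{SC},
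\[
V=\frac\nu m+\left(\frac{c_2}m-2\nu c_3\right)y^2+O(y^3).
\]
Comparing the coefficients of $y^2$ in \eqref{ode}, we get $(u+\nu/2)Z''(0)/m=2m\nu c_3$, as required.

$(ii)$ By \eqref{C}, $T^2<S(S+\nu+2)<(S+1+\nu/2)^2$, so $2T<R+1+\nu/2$. Since $R\to\infty$, we have $0<T/A\le2/3$ for large $y$, and $G\to\infty$. For such $y$, $(GJ)'=(T/A)G'\le\frac23G'$. Hence $\limsup_{y\to\infty}J(y)\le2/3$. As $J\ge0$ and $R'\downarrow0$, both claims follow.

$(iii)$ If $m\ge1$, then $U>0$. By \eqref{GZR}, the function $GZR'$ increases strictly from the value $G(0+)\ge0$.
\end{proof}

\begin{lemma}\label{l:Zshape}
Let $\alpha$ be admissible and $m\vee\alpha\ge1$.
\begin{enumerate}[$(i)$]
\item If $\nu\ge2\omega$, then $Z'>0$ on $(0,\infty)$.
\item If $\nu<2\omega$, then $Z'<0$ on $(0,y_*)$ and $Z'>0$ on $(y_*,\infty)$ for some $y_*>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Delta=U'V-UV'$. Where $U\ne0$, we have $V/U=R/y+\omega U'/U$. Since $(R/y)'=-S/y^2$, we obtain
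\begin{equation}\label{Delta}
\Delta=\frac{U^2S}{y^2}(1-\omega\rho)\quad\text{if }U\ne0,
\qquad
\Delta=\frac{\omega C^2}{y^2}\quad\text{if }U=0.
\end{equation}
On an interval where $V\ne0$, let $D=U/V-Z$, and let $\Phi>0$ solve $\Phi'=\Phi V/(uT)$. By \eqref{ode},
\begin{equation}\label{D}
uTZ'=VD,\qquad(\Phi D)'=\Phi\,(U/V)'=\frac{\Phi\Delta}{V^2}.
\end{equation}
We distinguish four cases.

\emph{Case 1: $\alpha=1$.} Here $\omega=0$ and $V=RU/y$. We may define $D=y/R-Z$ and $\Phi$ on all of $(0,\infty)$. Then $TZ'=VD$ and $(\Phi D)'=\Phi S/R^2>0$. By \eqref{taylor} and Lemma~\ref{l:Zbasic}, $D(0+)=0$ and $D'(0+)=\frac1{m(m+1)}>0$. Hence $D>0$ on $(0,\infty)$, and $Z'$ has the sign of $U$. This proves both statements.

\emph{Case 2: $\alpha>1$, $\nu>0$.} Here $0<\omega<1$ and $V>0$ on $(0,\infty)$. Thus $\Phi$ is increasing, and so bounded near zero. Since $V(0+)=\nu/m$, we have $D(0+)=0$, and therefore $(\Phi D)(0+)=0$.

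By Lemma~\ref{l:rho}\,$(i)$, if $\omega\rho(y)\ge1$ at some point $y$, then $\omega\rho$ is strictly decreasing on $(0,y]$. By Lemma~\ref{l:rho}\,$(ii)$, $\omega\rho(0+)=2\omega/\nu$. If $\nu\ge2\omega$, it follows that $\omega\rho<1$ everywhere. Then $\Delta>0$, $D>0$ and $Z'>0$.

If $\nu<2\omega$, it follows that $\Delta<0$ on $(0,y_1)$ and $\Delta>0$ on $(y_1,\infty)$ for some $y_1\in(0,\infty]$. Thus $\Phi D$ is negative near zero and has at most one zero. Since $Z\to\infty$, $D$ is positive somewhere, and $(ii)$ follows.

\emph{Case 3: $\alpha>1$, $\nu\le0$.} Here $\nu<2\omega$, so $Z'<0$ near zero. By Lemma~\ref{l:rho}\,$(ii)$ and \eqref{Delta}, $\Delta>0$ on $(0,\infty)$. At a zero of $V$ we have $U=-\omega C/R<0$ and $\Delta=-UV'$, so $V'>0$. Also, $V>0$ for large $y$. Hence there is $y_1\ge0$ such that $V<0$ on $(0,y_1)$ and $V>0$ on $(y_1,\infty)$.

Suppose that $y_1>0$. Then $D>0$ near zero, and by \eqref{D} it stays positive on $(0,y_1)$. Thus $Z'<0$ on this interval. At $y_1$ itself, $uTZ'=U<0$.

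Whether or not $y_1>0$, we conclude that $Z'$ and $D$ are negative immediately to the right of $y_1$. On $(y_1,\infty)$ the function $\Phi D$ is strictly increasing and has the sign of $Z'$. As $Z\to\infty$, it changes sign exactly once, which proves $(ii)$.

\emph{Case 4: $\alpha<1$, $\nu\ge0$.} Here $\omega<0$ and $Z'(0)>0$, and we have to prove $(i)$. We start with a lower bound for $J$. The function $J_0=T/(A+u)$ satisfies
\[
\frac{\delta J_0}{J_0}=1-\frac CT-\frac T{A+u}<1.
\]
Hence $\delta(GJ_0)<(\alpha A+1)GJ_0=\alpha TG=\delta(GJ)$. Both $GJ_0$ and $GJ$ vanish at zero, so $J>J_0$, that is,
\begin{equation}\label{Jbound}
1-J<\frac{U+u}{A+u}.
\end{equation}

Suppose that $Z'$ has a zero, and evaluate all functions at the first one. There $Z>m$ and $U=ZV$, so $V>0$. Moreover,
\[
0\ge(uTZ')'=U'-ZV'=\frac\Delta V,
\]
and \eqref{Delta} gives $\omega\rho\ge1$. In particular, $\rho<0$.

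On the other hand, the equality $U=ZV$ reads $U=(1-J)(A-uC/T)$, and the last factor equals $yV/T>0$. By \eqref{Jbound},
\[
U(A+u)<(U+u)\left(A-\frac{uC}T\right).
\]
Since $A-U=T$, this simplifies to $U+u<T^2/C=1+\tau$. Thus $\tau-U>-\omega>0$. Multiplying by $\rho<0$, we get $(\tau-U)\rho<-\omega\rho\le-1$, which contradicts Lemma~\ref{l:rho}\,$(iii)$. Hence $Z'>0$ on $(0,\infty)$.
\end{proof}

\end{document}
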